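\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Id}{\mathrm{Id}}

\title{Conformal inference for regression beyond manifolds:\\ rectifiability is necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In many regression problems the response lives on a low-dimensional subset of a Euclidean space. When this subset is a smooth manifold, conformal sets built from a kernel density estimator are known to approach the oracle set, the smallest set with conditional coverage $1-\alpha$. In this work we determine how much of that geometry is needed. Let $\mu$ be any law with a density with respect to a Hausdorff measure of positive dimension, and let the response be an unknown bi-Lipschitz deformation of a draw from $\mu$. For $\alpha\le1/2$, we prove that the smallest asymptotic probability of disagreeing with the oracle that any procedure can guarantee is exactly $\min\{\alpha,u\}$, where $u$ is the mass of $\mu$ not carried by manifolds of that dimension. If $u>0$, no valid procedure is even within a constant factor of the oracle size. Conversely, the kernel conformal sets are consistent whenever $u=0$, with no smoothness of the density and no knowledge of the support or its dimension. The support may mix several dimensions and move with the covariate in a Lipschitz way. If it moves only continuously, consistency is again impossible.
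\end{abstract}

\section{Introduction}

Conformal prediction turns any rule for scoring observations into prediction sets with a prescribed coverage. The guarantee holds for every sample size and every distribution, see \cite{vovk05}. Since coverage is automatic, one conformal method is preferred to another because of the size of its sets.

The usual benchmark for size is the oracle set, an upper level set of the density of the response. Conformal sets based on a kernel density estimator were shown to converge to it in \cite{lrw13}. Regression was treated in \cite{lw14}, where the calibration is carried out within the cells of a partition of the covariate space. General conditional density estimators were considered in \cite{izbicki22}, and a minimax theory for smooth Lebesgue densities is given in \cite{ohn26}.

For non-Euclidean responses, the construction of \cite{lw14} was carried over to $\mathcal C^2$ submanifolds by Cholaquidis, Gamboa and Moreno \cite{cgm}. They obtain a rate of convergence for compact manifolds and consistency for non-compact ones. Conformal methods for general metric spaces are proposed in \cite{lugosi24}, \cite{zhou25} and \cite{qiu26}. Their population targets are balls, or level sets of a functional of distances, and need not have minimal volume.

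In short, validity requires no geometry, while these results on convergence to the smallest set assume a manifold. Our purpose is to decide whether this assumption belongs to the proofs or to the problem.

\section{Conformal inference beyond manifolds}

The sets of \cite{cgm} have a feature that prompts the question. Their kernel uses the Euclidean distance, and the dimension of the manifold enters only through a normalizing constant, which does not affect ranks. They can therefore be computed for any response in $\R^D$. The oracle also makes sense far beyond manifolds, since the Hausdorff measure $\Ha^s$ gives a volume to every set of dimension $s$. We ask on which supports the oracle can be reached, by this method or by any other.

Our main result, Theorem \ref{thmain}, gives an exact answer. Let $\mu$ have a density with respect to $\Ha^s$, and let $u(\mu)$ be the mass that cannot be covered by countably many $s$-dimensional $\mathcal C^1$ manifolds. The law is called rectifiable when $u(\mu)=0$. Suppose that, given the covariate, the response is a bi-Lipschitz deformation of a draw from $\mu$. Writing $\Err_n$ for the probability of disagreeing with the oracle on a new observation, we prove that
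\[
\inf_{\text{procedures}}\ \sup_{\text{laws}}\ \limsup_{n\to\infty}\ \Err_n=\min\{\alpha,u(\mu)\}.
\]
The law is fixed before $n$ grows, so this error does not disappear with more data. The value $\alpha$ is the error of always predicting the whole space. Theorem \ref{thsize} is the corresponding statement for volume.

In the other direction, Theorem \ref{thkernel} shows that the kernel sets, which do not know $\mu$, have at most twice the optimal error. In particular they are consistent for all rectifiable laws. This extends the consistency statement in Theorem 3 of \cite{cgm}, and removes its conditions on the smoothness of the density, the boundary, the design and the margin.

Let us place these results. Laws with rectifiable pieces of several dimensions appear in \cite{rinaldo10}, in connection with clustering. Density estimation on rectifiable sets, without covariates, is studied in \cite{boricaud25} and \cite{kendrick25}, where rectifiability serves as a sufficient condition. In \cite{berenfeld21} it is shown that a density on an unknown manifold cannot be estimated \emph{uniformly} without a bound on the reach. There the bad law changes with $n$, and it is rectifiable.

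The closest converse that we know is the theorem of Marstrand and Preiss (see \cite{preiss87,mattila95}): if $\mu(B(y,r))/r^s$ has a positive finite limit as $r\to0$ for almost every $y$, then $s$ is an integer and $\mu$ is rectifiable. This rules out one formula for the density, but it leaves room for others. For instance, averages of the same ratio over scales do converge on the Cantor set, see \cite{bedford92}. Theorem \ref{thmain} applies to all procedures.

Its proof rests on the structure theory of singular measures in \cite{am16} and \cite{dpr16}. The idea of using this theory to collapse an unrectifiable set by a small Lipschitz perturbation is due to Bate \cite{bate20}, and derivatives are prescribed in a similar way in \cite{demasi24,demasi26}. The diagonal argument is in the tradition of \cite{lecam60} and \cite{dembo94}. What we add is that the collapse can be performed and undone infinitely often within one bi-Lipschitz homeomorphism, so that the volume records every collapse while a given procedure misses them along a sequence of sample sizes.

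\subsection{Oracle sets in a nutshell}

Throughout, $0<\alpha\le 1/2$. The sample $\aleph_n=\{(X_i,Y_i):i\le n\}$ and the new point $(X_{n+1},Y_{n+1})$ are i.i.d.\ with law $P$ on $\R^d\times\R^D$. We write $P_X$ for the law of $X$, and $Q_x$ for the law of $Y$ given $X=x$. A \emph{procedure} $\bC$ is a sequence of sets $\bC_n(x)\subset\R^D$ whose indicators are Borel functions of $(x,y)$, of $\aleph_n$ and of an independent randomization. Following \cite{lw14}, it is \emph{locally valid} for a partition $\mathcal A_n$ of $\R^d$ if
\[
\Prob\big(Y_{n+1}\in\bC_n(X_{n+1})\mid X_{n+1}\in A\big)\ge1-\alpha
\]
for every $P$ and every $A\in\mathcal A_n$ with $P_X(A)>0$. For integer $s$, we normalize $\Ha^s$ to be the volume measure on $s$-dimensional submanifolds.

\begin{definition}
A law $Q$ on $\R^D$ is \textbf{stratified} if there are numbers $0<s_1<\dots<s_r\le D$, disjoint Borel sets $S_1,\dots,S_r$ and a Borel function $p>0$ such that, for every Borel set $B$,
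\[
Q(B)=\sum_{j=1}^r\int_{B\cap S_j}p\,d\Ha^{s_j}.
\]
We put $s(y)=s_j$ for $y\in S_j$. If $r=1$ and $s_1=s$, we say that $Q$ is \textbf{$s$-dimensional}, with carrier $S_1$.
\end{definition}

\begin{definition}
For a stratified law $Q$, choose countable unions $\mathcal M_j$ of $s_j$-dimensional $\mathcal C^1$ submanifolds that maximize $Q(S_j\cap\mathcal M_j)$, with $\mathcal M_j=\emptyset$ if $s_j$ is not an integer. The \textbf{unrectifiable part} of $Q$ is $U=\bigcup_j(S_j\setminus\mathcal M_j)$, and $u(Q)=Q(U)$. The law is \textbf{rectifiable} if $u(Q)=0$.
\end{definition}

The set $U$ is unique up to $Q$-null sets. It is preserved by bi-Lipschitz maps, since Lipschitz images of $\R^{s_j}$ may be used in place of submanifolds (see Chapter 15 of \cite{mattila95}).

Write $y'\prec y$ if $s(y')>s(y)$, or if $s(y')=s(y)$ and $p(y')<p(y)$. Define the ranks $r^-(y)=Q\{y':y'\prec y\}$ and $r^+(y)=1-Q\{y':y\prec y'\}$, and the sets
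\[
\bI=\{r^-\ge\alpha,\ r^+>\alpha\},\qquad \bO=\{r^+\le\alpha\}.
\]
Points outside $\bigcup_jS_j$ are assigned to $\bO$. As for any $p$-value,
\begin{equation}\label{masses}
Q(\bI)\le1-\alpha\qquad\text{and}\qquad Q(\bO)\le\alpha .
\end{equation}
An \emph{oracle set} is a set of probability $1-\alpha$ that contains $\bI$ and misses $\bO$. For an $s$-dimensional law, these are the sets of minimal $\Ha^s$ measure with coverage $1-\alpha$, by the Neyman--Pearson lemma. With several strata, they minimize the volume of highest dimension first, then the next one, and so on.

Let $\bI(x)$ and $\bO(x)$ be these sets for $Q_x$. The error of a procedure is
\begin{multline*}
\Err_n(\bC,P)=\Prob\big(Y_{n+1}\in\bI(X_{n+1})\setminus\bC_n(X_{n+1})\big)\\
+\Prob\big(Y_{n+1}\in\bO(X_{n+1})\cap\bC_n(X_{n+1})\big),
\end{multline*}
and the procedure is \emph{consistent} at $P$ if this tends to zero. Only a plateau of the density at the cut-off level can lie outside $\bI(x)\cup\bO(x)$. When some upper level set $\bC_P(x)$ has probability exactly $1-\alpha$, as is assumed in \cite{lw14} and \cite{cgm}, the oracle is unique and
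\[
\Err_n(\bC,P)=\Prob\big(Y_{n+1}\in\bC_n(X_{n+1})\triangle\bC_P(X_{n+1})\big).
\]
This is the loss used in \cite{izbicki22} and in Section 5 of \cite{cgm}.

\section{Assumptions}

Let $\mathcal A_n$ be a partition of $\R^d$ into a grid of cubes of side $w_n$, let $A_n(x)$ be the cube containing $x$, and let $h_n>0$ be a bandwidth. Our positive result uses the following hypotheses.

\begin{itemize}
\item[H0] For $P_X$-almost every $x$ the law $Q_x$ is stratified. The dimension, the density and the indicator of the unrectifiable part are Borel functions of $(x,y)$.
\item[H1] $Y=F(X,Z)$, where $F$ is Borel, $Z$ takes values in a Polish space, and $(X,Z)$ has a density with respect to $P_X\otimes P_Z$. There is a finite Borel function $L$ such that $\|F(x,z)-F(x',z)\|\le L(z)\|x-x'\|$ for all $z$ and all $x,x'$ in the support of $P_X$.
\item[H2] $h_n\to0$, $w_n/h_n\to0$ and $nw_n^dh_n^D\to\infty$.
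\end{itemize}

Hypothesis H0 gives a meaning to the oracle. Hypothesis H1 limits the speed at which the support moves, and asks for no continuity of the density. If the support does not move, in the sense that $P$ has a density with respect to a product of $\sigma$-finite measures, then H1 holds with $Z=Y$ and $F(x,z)=z$. This is the situation of \cite{cgm}. Nothing is assumed about $P_X$.

The converse will be proved in a much smaller model.

\begin{definition}
Let $\mu$ be an $s$-dimensional law on $\R^D$. The \textbf{deformation model} $\mathcal P(\mu)$ consists of the laws of $(X,F(X,Z))$, where $X$ takes values in $[0,1]^d$, $Z\sim\mu$ is independent of $X$, and $F:[0,1]^d\times\R^D\to\R^D$ is a Lipschitz map such that $\|F(x,z)-F(x,z')\|\ge c\|z-z'\|$ for some $c>0$ and all $x,z,z'$.
\end{definition}

This is a regression model with a known noise law and an unknown link, which need not be additive. Each $Q_x$ is $s$-dimensional, with $u(Q_x)=u(\mu)$. Hypotheses H0 and H1 hold. The density has a jointly Borel version because $x\mapsto\Ha^s(F(x,K))$ is Borel for every compact set $K$.

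\section{Locally valid sets on rectifiable supports}

Let $k_h(y)=\exp(-\|y\|^2/(2h^2))$. Given a candidate $(x,y)$, put $(X_{n+1},Y_{n+1})=(x,y)$, $J=\{i\le n+1:X_i\in A_n(x)\}$ and $N=|J|$. To each $i\in J$ assign the score
\begin{equation}\label{score}
\sigma_i=\sum_{j\in J,\ j\ne i}k_{h_n}(Y_i-Y_j).
\end{equation}
Rank the scores increasingly, breaking ties by independent uniform variables, and set
\begin{equation}\label{estimator}
\hat\bC_n(x)=\{y\in\R^D:\text{the rank of }\sigma_{n+1}\text{ exceeds }\alpha N\}.
\end{equation}
Ranking by \eqref{score} is the same as ranking by the kernel density estimator of the augmented sample. So, up to the treatment of ties, \eqref{estimator} is the set of \cite{lw14} and \cite{cgm}. It is locally valid, because the rank of the new point is uniform on $\{1,\dots,N\}$ given its cell and $J$.

The next theorem bounds its error. Like all our results, it is proved in the Appendix. The kernel estimator need not converge uniformly, and on the unrectifiable part it need not converge at all. The proof only compares the scores two at a time.

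\begin{theorem}\label{thkernel}
Assume H0 to H2. Then
\[
\limsup_{n\to\infty}\Err_n(\hat\bC,P)\le2\int\min\{\alpha,u(Q_x)\}\,P_X(dx).
\]
In particular, $\hat\bC$ is consistent if $Q_x$ is rectifiable for almost every $x$.
\end{theorem}

\begin{remark}\label{remvol}
Suppose also that each $Q_x$ is rectifiable and $s$-dimensional, with carrier $S_x$ and a unique oracle, and that $\E\,\Ha^s(S_X)<\infty$. The measure $P_X(dx)\,\Ha^s|_{S_x}(dy)$ is then finite and absolutely continuous with respect to $P$. Hence the convergence also holds in volume:
\[
\E\,\Ha^s\Big(\big(\hat\bC_n(X_{n+1})\triangle\bC_P(X_{n+1})\big)\cap S_{X_{n+1}}\Big)\to0 .
\]
\end{remark}

\section{Non-rectifiable supports}

We now show that the unrectifiable mass in Theorem \ref{thkernel} is not a defect of the kernel method. The key step says that no sample can reveal whether an unrectifiable piece of the support has the lowest density or the highest.

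Let $\mu$ be $s$-dimensional, with unrectifiable part $U$. Fix $\epsilon>0$, $\Lambda\ge1$ and a Borel partition $E_0,E_1,E_2,E_3$ of $\R^D$ into pieces of positive mass, with $E_0\subset U$. For a bi-Lipschitz homeomorphism $g$ of $\R^D$, let $p_g(z)$ be the density of the image law $g_\#\mu$ at $g(z)$. We say that $g$ has \emph{order} $(i_1,i_2,i_3,i_4)$ if, outside an exceptional set of $\mu$-measure less than $\epsilon$,
\[
p_g(z')>\Lambda p_g(z)\quad\text{whenever } z\in E_{i_a},\ z'\in E_{i_b}\text{ and }a<b .
\]

\begin{proposition}\label{propkey}
Let $Z_1,Z_2,\dots$ be i.i.d.\ with law $\mu$, let $t_n$ be Borel functions with values in $[0,1]$, and put
\[
T_n(g)=\E\,t_n\big(Z_1,\dots,Z_{n+1},g(Z_1),\dots,g(Z_{n+1})\big).
\]
If $\limsup_nT_n(g)\le t$ for every $g$ of order $(0,1,2,3)$, then $\liminf_nT_n(g)\le t$ for some $g$ of order $(1,2,3,0)$.
\end{proposition}

Our main theorem follows from this proposition and a modification of \eqref{estimator}.

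\begin{theorem}\label{thmain}
For every $s>0$ and every $s$-dimensional law $\mu$ on $\R^D$,
\[
\inf_{\bC}\ \sup_{P\in\mathcal P(\mu)}\ \limsup_{n\to\infty}\ \Err_n(\bC,P)=\min\{\alpha,u(\mu)\}.
\]
The infimum is over all procedures, valid or not, which may depend on $\mu$. It is attained by a locally valid procedure. The lower bound holds even if $P_X$ is fixed and $F$ does not depend on $x$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathcal Q$ be a family of laws on $\R^D$, each $s$-dimensional for some $s>0$, that is closed under bi-Lipschitz changes of coordinates. Let $Y$ be independent of $X\in[0,1]^d$. There is a procedure that is consistent for every law of $Y$ in $\mathcal Q$ if and only if all members of $\mathcal Q$ are rectifiable. In that case \eqref{estimator}, under H2, is such a procedure.
\end{corollary}

One might hope that the unavoidable mistakes cost little volume. The next result shows that their cost is unbounded, however small $u(\mu)>0$ may be. For $P\in\mathcal P(\mu)$, let $S_x$ be the carrier of $Q_x$ and let $v(x)$ be the $\Ha^s$ measure of its oracle sets.

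\begin{theorem}\label{thsize}
Let $\mu$ be $s$-dimensional with $u(\mu)>0$. Let $\bC$ be a procedure such that $\liminf_n\Prob(Y_{n+1}\in\bC_n(X_{n+1}))\ge1-\alpha$ for all $P\in\mathcal P(\mu)$. Then
\[
\sup_{P\in\mathcal P(\mu)}\ \limsup_{n\to\infty}\ \frac{\E\,\Ha^s\big(\bC_n(X_{n+1})\cap S_{X_{n+1}}\big)}{\E\,v(X)}=\infty .
\]
\end{theorem}

Here the procedure is not charged for anything it predicts outside the carrier. In the setting of Remark \ref{remvol}, the same ratio tends to $1$ for the kernel sets.

\begin{remark}
Since $\Lambda$ is arbitrary in Proposition \ref{propkey}, both lower bounds persist if $\Ha^s$ is replaced by a Borel measure lying between two positive multiples of it, such as the spherical measure or the Hausdorff measure of another norm.
\end{remark}

\begin{remark}
The proposition also settles the corresponding question for densities. Suppose that an estimator $\hat p_n$, based on $Y_1,\dots,Y_n$, satisfies $\hat p_n(Y_{n+1})-p(Y_{n+1})\to0$ in probability under every bi-Lipschitz image of $\mu$. Then $\mu$ is rectifiable. Otherwise, for $4\epsilon<\mu(E_0)\mu(E_1)$, the indicator of
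\[
\{Z_n\in E_0,\ Z_{n+1}\in E_1,\ \hat p_{n-1}(Y_n)>\hat p_{n-1}(Y_{n+1})\}
\]
would contradict Proposition \ref{propkey} with $t=2\epsilon$.
\end{remark}

\section{Moving manifolds}

The Lipschitz condition in H1 can be relaxed to $\|F(x,z)-F(x',z)\|\le L(z)\,\omega(\|x-x'\|)$, for any given modulus of continuity $\omega$. Theorem \ref{thkernel} keeps the same proof if $\omega(\sqrt d\,w_n)/h_n\to0$ is added to H2. Continuity with no prescribed modulus, however, is not enough, even for very simple supports.

Take $d=1$, $D=2$ and $X$ uniform on $[0,1]$. Let $W$ have density proportional to $10+w$ on $[0,1]$, let $B$ take the values $1,2,3$ with probabilities $\alpha,\alpha,1-2\alpha$, and let $\xi$ be a uniform random sign, all four variables being independent. For a continuous function $g:[0,1]\to\R$ and $\delta\ge0$, let $P_{g,\delta}$ be the law of $(X,Y)$, where
\[
Y=\begin{cases}
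(W,\ g(X)+\delta\xi)&\text{if }B=1,\\
(2+3W/2,\ 0)&\text{if }B=2,\\
(4+(1-2\alpha)W,\ 0)&\text{if }B=3.
\end{cases}
\]
Each conditional law has a smooth density on at most four disjoint segments, and a unique oracle set.

\begin{theorem}\label{thmove}
With the infimum taken over all procedures,
\[
\inf_{\bC}\ \sup_{g,\delta}\ \limsup_{n\to\infty}\ \Err_n(\bC,P_{g,\delta})=\alpha .
\]
\end{theorem}

\section{Examples}

\subsection{Output in a simplex or in a cone of matrices}

Vectors of class probabilities often have coordinates exactly equal to zero, and estimated covariance matrices are often singular. Suppose that the conditional law has a density with respect to the sum of the volume measures of the faces of the simplex of positive dimension, or of the manifolds of positive semidefinite matrices of ranks $1,2,\dots$. It is then rectifiable, and H0 and H1 hold. The sets \eqref{estimator} are consistent, although they are not told which strata are present.

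\subsection{Output on a manifold that depends on the input}

Let $Y=m(X)+\rho(X)(\cos Z,\sin Z)$, where $m$ and $\rho>0$ are Lipschitz and $Z$ has any conditional density given $X$. In general the conditional laws are mutually singular, and the observations in a cell lie on different circles. Theorem \ref{thkernel} still gives consistency.

\subsection{Output in a Cantor set}

Let $\mu$ be the natural measure on the four-corner Cantor set in the plane. It is $1$-dimensional, and $\mu(B(y,r))$ is comparable to $r$ for $y$ in its support and $r\le1$, exactly as for the uniform law on a circle. But $u(\mu)=1$, see \cite{mattila95}. So on $\mathcal P(\mu)$ no procedure has a better asymptotic guarantee than $\bC_n(x)=\R^2$. An integer dimension and two-sided bounds on the mass of balls cannot replace the manifold.

\section{Conclusions and future work}

Among models that do not depend on the choice of bi-Lipschitz coordinates, in the sense of Corollary \ref{cor}, there is a largest one in which the oracle set can be learned. It consists of the laws carried by countably many manifolds, and the kernel conformal sets are consistent on all of it. Outside it, the unavoidable error is the unrectifiable mass, truncated at $\alpha$.

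Our results concern consistency and give no rates. The lower bounds say nothing about smaller models, such as smooth deformations of a known fractal. It would be interesting to know whether the factor $2$ in Theorem \ref{thkernel} can be removed without knowledge of $\mu$, and whether Theorem \ref{thmain} has an analogue in general metric spaces.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thkernel}}

We write $h=h_n$ and $w=w_n$, and $C$ denotes constants that depend only on $D$. Let $(X,Y)=(X_{n+1},Y_{n+1})$. Given this point, draw $(X',Y')$ from $P$ conditioned on the covariate lying in $A_n(X)$. Both points have law $P$, and $\|X-X'\|\le\sqrt d\,w\to0$. By Lusin's theorem, a Borel map $G$ from $\R^d$ to a separable metric space is uniformly continuous on compact sets of $P_X$-measure arbitrarily close to one. Therefore
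\begin{equation}\label{lusin}
\mathrm{dist}\big(G(X),G(X')\big)\to0\quad\text{in probability.}
\end{equation}

Let $\psi(t)=t/(1+t)$. If $y$ lies in the rectifiable part of $Q_x$, with dimension $\ell$ and density $p$, put $\Phi(x,y)=D-\ell+\psi(p)$. On that part, $y'\prec y$ is equivalent to $\Phi(x,y')<\Phi(x,y)$. For $N\ge2$ define
\[
\hat\Phi_i=\sum_{j=1}^D\psi\Big(\frac{\sigma_i}{(N-1)(\sqrt{2\pi}\,h)^j}\Big),
\]
which is a strictly increasing function of $\sigma_i$.

\begin{lemma}\label{lemscore}
Under H0 to H2, $N\to\infty$ in probability. Moreover, $\hat\Phi_{n+1}-\Phi(X,Y)\to0$ in probability on the event that $Y$ lies in the rectifiable part of $Q_X$.
\end{lemma}

\begin{proof}
Let $A=A_n(X)$, and let $\bar Q$ be the law of the response given that the covariate lies in $A$. Partition $\R^D$ into a grid of cubes of diameter $h$, and let $B$ be the cube containing $Y$.

\emph{Sampling error.} A bounded region meets $O(w^{-d}h^{-D})$ products of two cubes. Those of probability at most $t/n$ have total probability $O(t/(nw^dh^D))$. Hence $nP(A\times B)\to\infty$ in probability. Given $(X,Y)$, both $\sigma_{n+1}$ and $N-1$ are sums of $n$ i.i.d.\ variables in $[0,1]$. Their means are $nP_X(A)\,k_h*\bar Q(Y)$ and $nP_X(A)$, and both are at least $e^{-1/2}nP(A\times B)$. By Chebyshev's inequality, $N\to\infty$ and
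\begin{equation}\label{step1}
\frac{\sigma_{n+1}}{(N-1)\,k_h*\bar Q(Y)}\to1\quad\text{in probability.}
\end{equation}

\emph{Averaging over the cell.} For any law $Q$ and any $y$ in a cube $B'$ of the grid, $k_h*Q(y)\ge e^{-1/2}Q(B')$. As in \cite{devroye89}, it follows that for every $z\in\R^D$
\begin{equation}\label{cover}
\int\frac{k_{2h}(y-z)}{k_h*Q(y)}\,Q(dy)\le e^{1/2}\sum_{B'}\sup_{y\in B'}k_{2h}(y-z)\le C .
\end{equation}
We also have $k_h\le k_{2h}$ and, using the mean value theorem when $\|a-a'\|\le h$,
\[
|k_h(a)-k_h(a')|\le C\min\{1,\|a-a'\|/h\}\,\big(k_{2h}(a)+k_{2h}(a')\big).
\]
Let $q_x$ be the density of $Z$ given $X=x$ with respect to $P_Z$, so that $k_h*Q_x(y)=\int k_h(y-F(x,z))\,q_x(z)\,P_Z(dz)$. Since $\bar Q=\E(Q_{X'}\mid X)$, the last two displays give
\begin{align}
\E\Big|\frac{k_h*\bar Q(Y)}{k_h*Q_X(Y)}-1\Big|
&\le\E\int\frac{|k_h*Q_{X'}-k_h*Q_X|}{k_h*Q_X}\,dQ_X\notag\\
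&\le C\,\E\|q_{X'}-q_X\|_{L^1(P_Z)}+C\,\E\min\Big\{1,\frac{L(Z)\sqrt d\,w}{h}\Big\}.\label{step2}
\end{align}
The first term tends to zero by \eqref{lusin}, and the second by H2.

\emph{Differentiation.} Let $Q$ be stratified, let $s_j=\ell$ be an integer, and let $\mathcal M$ be an $\ell$-dimensional $\mathcal C^1$ submanifold. By the Besicovitch density theorem, $Q(B(y,r)\cap S_j\cap\mathcal M)/Q(B(y,r))\to1$ as $r\to0$, for $Q$-almost every $y\in S_j\cap\mathcal M$. Together with Lebesgue's differentiation theorem on $\mathcal M$, this gives $Q(B(y,r))/r^\ell\to\omega_\ell\,p(y)$, where $\omega_\ell$ is the volume of the unit ball of $\R^\ell$. In particular this ratio is bounded in $r>0$. By dominated convergence,
\begin{equation}\label{step3}
\frac{k_h*Q(y)}{h^\ell}=\int_0^\infty te^{-t^2/2}\,\frac{Q(B(y,th))}{h^\ell}\,dt\to(2\pi)^{\ell/2}p(y).
\end{equation}

By \eqref{step1}, \eqref{step2} and \eqref{step3}, the term $j=\ell$ of $\hat\Phi_{n+1}$ tends to $\psi(p)$. The terms with $j>\ell$ tend to $1$, and the others tend to $0$.
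\end{proof}

For $B\subset J$ write $[B]=|B|/N$. Let $I$, $O$ and $U$ be the sets of $i\in J$ for which $Y_i$ belongs to $\bI(X_i)$, to $\bO(X_i)$ and to the unrectifiable part of $Q_{X_i}$, respectively. Let $R=J\setminus U$ and $u=u(Q_X)$. Give $i$ the label $c_i=2$ on $I$, $c_i=0$ on $O$, and $c_i=1$ otherwise.

\begin{lemma}\label{lempairs}
Under H0 to H2:
\begin{enumerate}
\item[(a)] $[I]\le1-\alpha+o_P(1)$, $[O]\le\alpha+o_P(1)$ and $[U]=u+o_P(1)$.
\item[(b)] The number of pairs $(i,j)\in R^2$ with $c_i>c_j$ and $\sigma_i\le\sigma_j$ is $o_P(N^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $A=A_n(X)$ and $J$, the points indexed by $J$ are i.i.d.\ from $P$ conditioned on the cell $A$. Since $N\to\infty$, each proportion in (a) is within $o_P(1)$ of the corresponding probability given the cell. By \eqref{lusin}, it is also within $o_P(1)$ of the corresponding probability under $Q_X$. Now (a) follows from \eqref{masses}.

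For (b), mark a point by $(\Phi,c)$ if it lies in the rectifiable part, and by an isolated symbol $*$ otherwise. Let $M$ and $M'$ be the marks of $(X,Y)$ and $(X',Y')$. For bounded Borel functions $a,b$, put $\bar a(X)=\E(a(M)\mid X)$ and $\bar b(X)=\E(b(M)\mid X)$. By \eqref{lusin},
\[
\E\,a(M)b(M')=\E\,\bar a(X)\bar b(X')\to\E\,\bar a(X)\bar b(X).
\]
So $(M,M')$ converges in law to the marks of two conditionally independent responses with the same covariate. For a common covariate, a larger label implies a larger value of $\Phi$. The closed set
\[
\{M\ne*,\ M'\ne*,\ c>c',\ \Phi\le\Phi'\}
\]
therefore has probability zero under the limit law.

The law of the two points with indices $n+1$ and $\min J$ is within total variation distance $\Prob(N=1)\to0$ of the law of $((X,Y),(X',Y'))$. By Lemma \ref{lemscore} and exchangeability, replacing $\Phi$ by $\hat\Phi$ in their marks does not change the limit law. By the portmanteau theorem, the probability that this pair is counted in (b) tends to zero. By exchangeability, so does the expected proportion of pairs counted.
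\end{proof}

\begin{proof}[Proof of Theorem \ref{thkernel}]
Let $W\subset J$ consist of the $\lfloor\alpha N\rfloor$ indices of lowest rank. The new response is omitted from the prediction set exactly when $n+1\in W$. By exchangeability,
\begin{equation}\label{errcount}
\Err_n(\hat\bC,P)=\E\big([I\cap W]+[O\setminus W]\big).
\end{equation}
The variable under the expectation is at most $[W]+[O]\le2\alpha+o_P(1)$. By bounded convergence, it remains to show that it is also at most $2u+o_P(1)$. Put
\[
a=[R\cap I\cap W],\quad b=[R\setminus(I\cup W)],\quad a'=[(R\cap O)\setminus W],\quad b'=[(R\cap W)\setminus O].
\]
Lemma \ref{lempairs}(b) gives $ab=o_P(1)$ and $a'b'=o_P(1)$. Since $a=(a-b)_++\min\{a,b\}$, and similarly for $a'$, we get
\begin{equation}\label{aa}
\begin{aligned}
a&=\big([R\cap W]-[R\setminus I]\big)_++o_P(1),\\
a'&=\big([R\cap O]-[R\cap W]\big)_++o_P(1).
\end{aligned}
\end{equation}
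Up to $o_P(1)$, Lemma \ref{lempairs}(a) gives $\alpha-u\le[R\cap W]\le\alpha$, $[R\setminus I]\ge\alpha-u$ and $[R\cap O]\le\alpha$. Thus $\max\{a,a'\}\le u+o_P(1)$. Also $aa'\le ab$, so $\min\{a,a'\}=o_P(1)$. The variable in \eqref{errcount} is therefore at most $a+a'+[U]\le2u+o_P(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{propkey}}

We write $\nabla f$ for the Jacobian matrix of $f$, and $\Pi_V$ for the orthogonal projection on $V$. Matrix norms are operator norms. Alberti and Marchese \cite{am16} associate with every finite measure $\mu$ on $\R^D$ a Borel field of linear subspaces $V(y)$, its \emph{decomposability bundle}, defined up to $\mu$-null sets. We use the following published results.

\begin{itemize}
\item[F1] (\cite{am16}, Theorem 1.1.) For every Lipschitz function $\varphi:\R^D\to\R$ and $\mu$-almost every $y$, the restriction of $\varphi$ to $y+V(y)$ is differentiable at $y$.
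\item[F2] (\cite{am16}, Lemmas 7.5 and 4.12, applied to the cone $\{v:\langle v,e\rangle\ge\delta\|v\|\}$.) Let $e$ be a unit vector, $0<\delta\le1/2$, and $B$ a Borel set on which $\|\Pi_{V(y)}e\|<\delta$. There are compact sets $K\subset B$, with $\mu(B\setminus K)$ arbitrarily small, that have the following property. For every $\gamma>0$ there is a smooth $\varphi:\R^D\to\R$ with $|\varphi|\le\gamma$ and $\|\nabla\varphi\|\le2$ on $\R^D$, and $\|\nabla\varphi-e\|\le2\delta$ on $K$.
\item[F3] (\cite{dpr16}, Theorem 1.14.) If $\lambda$ is a finite measure on $\R^k$ and every Lipschitz function is differentiable $\lambda$-almost everywhere, then $\lambda$ is absolutely continuous with respect to Lebesgue measure.
\item[F4] (Besicovitch--Federer; \cite{mattila95}, Theorem 18.1.) Let $0<k<D$ be an integer. A Borel set of finite $\Ha^k$ measure that meets every $k$-dimensional $\mathcal C^1$ submanifold in an $\Ha^k$-null set has a Lebesgue-null projection on almost every $k$-plane.
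\end{itemize}

From now on $\mu$ is $s$-dimensional, $U\subset\R^D$ is its unrectifiable part, and $\ell=\lceil s\rceil-1<s$. The first lemma is known (compare \cite{bate20}), and we include its short proof.

\begin{lemma}\label{lemdim}
$\dim V(y)\le\ell$ for $\mu$-almost every $y\in U$.
\end{lemma}

\begin{proof}
If $s=D$, then $\mu(U)=0$. Otherwise let $k=\lceil s\rceil$, and suppose that $\dim V\ge k$ on a compact set $B\subset U$ with $\mu(B)>0$ and $\Ha^s(B)<\infty$. For almost every $k$-plane, the projection $\Pi$ on it has two properties. First, $\Pi(B)$ is Lebesgue-null, by F4 if $s=k$ and because $\Ha^k(B)=0$ if $s<k$. Second, by Fubini's theorem, $\Pi$ maps $V(y)$ onto the plane for $\mu$-almost every $y\in B$.

Fix such a plane, and let $\varphi$ be a Lipschitz function on it. By F1 applied to $\varphi\circ\Pi$, the function $\varphi$ is differentiable at $\Pi y$ for $\mu$-almost every $y\in B$. By F3, $\Pi_\#(\mu|_B)$ is absolutely continuous. This contradicts the first property.
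\end{proof}

Changing $V$ on a null set, we assume that $\dim V\le\ell$ on all of $U$. Put
\[
\Gamma_\lambda(y)=\Pi_{V(y)}+\lambda\Pi_{V(y)^\perp},\qquad\theta=\frac{6D}{6D+1},
\]
so that $\Gamma_\lambda\Gamma_{\lambda'}=\Gamma_{\lambda\lambda'}$. The next lemma shrinks or stretches the directions $V^\perp$ while hardly moving any point.

\begin{lemma}\label{lemstep}
Let $K$ be compact, $\Omega\supset K$ open, $\lambda\in\{\theta,1/\theta\}$ and $\delta>0$. There are a compact set $K'\subset K$ with $\mu(K\setminus K')\le\delta$ and a smooth diffeomorphism $\phi$ of $\R^D$, equal to the identity outside a compact subset of $\Omega$, such that
\[
\|\phi-\Id\|_\infty\le\delta,\qquad\|\nabla\phi-\Id\|_\infty\le\tfrac12,\qquad\sup_{y\in K'}\|\nabla\phi(y)-\Gamma_\lambda(y)\|\le\delta .
\]
\end{lemma}

\begin{proof}
We may take $\delta\le1$. Let $\delta'=\delta/(2D+1)$. Apart from a set of measure $\delta/2$, the set $K$ is a finite union of disjoint compact sets $B_j$, on each of which $\|\Pi_{V(y)}-\Pi_{V_j}\|<\delta'$ for a fixed subspace $V_j$. Choose smooth functions $0\le\chi_j\le1$, with disjoint compact supports in $\Omega$, such that $\chi_j=1$ near $B_j$.

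Let $(e_{ij})_i$ be an orthonormal basis of $V_j^\perp$. Then $\|\Pi_{V(y)}e_{ij}\|<\delta'$ on $B_j$. By F2, after discarding a further mass $\delta/2$, we obtain a compact set $K'\subset\bigcup_jB_j$ and smooth functions $\varphi_{ij}$ with $|\varphi_{ij}|\le\gamma$, $\|\nabla\varphi_{ij}\|\le2$, and $\|\nabla\varphi_{ij}-e_{ij}\|\le2\delta'$ on $K'\cap B_j$. We take $\gamma\le\delta$ so small that $\gamma\|\nabla\chi_j\|_\infty\le1$ for all $j$, and set
\[
\phi(y)=y+(\lambda-1)\sum_j\chi_j(y)\sum_i\varphi_{ij}(y)\,e_{ij}.
\]
Since $|\lambda-1|\le1/(6D)$, we have $\|\phi-\Id\|_\infty\le\delta$ and $\|\nabla\phi-\Id\|_\infty\le3D|\lambda-1|\le1/2$. In particular $\phi$ is a diffeomorphism. On $K'\cap B_j$, the matrix $\nabla\phi(y)$ is within $2D\delta'$ of $\Id+(\lambda-1)\Pi_{V_j^\perp}$, which is within $\delta'$ of $\Gamma_\lambda(y)$.
\end{proof}

Two uniformly close maps may produce mutually singular laws, so $T_n$ need not be continuous in $g$. A random perturbation restores continuity.

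\begin{lemma}\label{lemsmooth}
Let $k,m\ge1$ and $\kappa>0$. There is a random bounded $\mathcal C^1$ map $\zeta:\R^k\to\R^m$, with $\|\nabla\zeta\|_\infty\le\kappa$, that has the following property. If $Z_1,\dots,Z_n$ are i.i.d.\ with a non-atomic law and independent of $\zeta$, and $t$ is bounded and Borel, then
\[
g\mapsto\E\,t\big(Z_1,\dots,Z_n,(g+\zeta)(Z_1),\dots,(g+\zeta)(Z_n)\big)
\]
is continuous under uniform convergence of the Borel map $g$.
\end{lemma}

\begin{proof}
Enumerate the open balls with rational centre and radius. Let $b_j$ be a smooth function that is non-zero exactly on the $j$th ball, scaled so that $\sum_j(\|b_j\|_\infty+\|\nabla b_j\|_\infty)\le\kappa$. Put $\zeta=\sum_jb_j\xi_j$, with $\xi_j$ i.i.d.\ uniform on the unit ball of $\R^m$.

Let $z_1,\dots,z_n$ be distinct, and choose disjoint balls of the list around them. Conditioning on the coefficients of all the other balls shows that $(\zeta(z_1),\dots,\zeta(z_n))$ has a Lebesgue density. Translation is continuous in $L^1$, so the claim holds conditionally on $Z_1,\dots,Z_n$ when these are distinct. This happens almost surely, and dominated convergence ends the proof.
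\end{proof}

\begin{proof}[Proof of Proposition \ref{propkey}]
We use repeatedly that an $L$-bi-Lipschitz map changes $\Ha^s$ measures, and hence densities, by a factor between $L^{-s}$ and $L^s$. Let $p$ be the density of $\mu$.

\emph{Step 1: a first ordering.} Choose non-empty compact sets $K^i\subset E_i$, contained in the carrier of $\mu$ and of total mass greater than $1-\epsilon/3$, on which $p$ is bounded away from $0$ and $\infty$. Take a grid with $\mu$-null hyperplanes, so fine that no closed cube meets two of these sets. Shrinking the $K^i$ slightly, we may assume that they avoid the hyperplanes.

In each cube that meets $K^i$, with centre $c$, consider the vector field $-i\,\chi(y)(y-c)$. Here $\chi$ is smooth, is compactly supported in the open cube, and equals $1$ on a concentric cube containing that part of $K^i$. At time $\tau$, the flow of the sum of these finitely many fields is a bi-Lipschitz diffeomorphism. On each part of $K^i$ it is a homothety of ratio $e^{-i\tau}$, so it multiplies the density there by $e^{is\tau}$. The statement to be proved is unchanged if $\mu$, the $E_i$ and the first $n+1$ arguments of $t_n$ are transported by this map. Taking $\tau$ large, we may thus assume that
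\begin{equation}\label{gap}
\inf_{K^{i+1}}p>16^s\Lambda\sup_{K^i}p,\qquad i=0,1,2 .
\end{equation}
From here on $V$ is the bundle of this new $\mu$. Let $G=\R^D\setminus(K^1\cup K^2\cup K^3)$ and $\bar p=2^s\Lambda\sup_{K^3}p$. Since $\Ha^s(K^0)<\infty$ and $\ell<s$, we can fix an integer $b\ge1$ such that $\eta=\theta^b$ satisfies
\begin{equation}\label{eta}
C_0\,\eta^{s-\ell}\,\Ha^s(K^0)<v_0:=\frac{\epsilon}{3\cdot2^s\bar p},
\end{equation}
where $C_0$, which depends only on $s$, is specified in Step 3.

Put $L=4/\eta$, and take $\zeta:\R^D\to\R^D$ from Lemma \ref{lemsmooth} with $\kappa=1/(2L)$. If $f$ is an $L$-bi-Lipschitz homeomorphism of $\R^D$, then
\begin{equation}\label{factor}
f+\zeta=(\Id+\zeta\circ f^{-1})\circ f,
\end{equation}
and the first factor is a $2$-bi-Lipschitz homeomorphism. Write $\bar T_n(f)=\E\,T_n(f+\zeta)$. As $s>0$, the law $\mu$ has no atoms, so each $\bar T_n$ is continuous under uniform convergence.

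\emph{Step 2: collapsing and restoring.} Let $\nu_j$ be the distance from $j$ to $2b\mathbb Z$. This sequence rises from $0$ to $b$ and returns to $0$ infinitely often, by unit steps. Starting from $f_0=\Id$ and $K_0=K^0$, we construct smooth diffeomorphisms $f_j$ of $\R^D$, decreasing compact sets $K_j$ and radii $\rho_j>0$ such that
\begin{enumerate}
\item[(i)] $f_j=\Id$ outside $G$, and $\|\nabla f_j\|\le L$, $\|(\nabla f_j)^{-1}\|\le L$ everywhere;
\item[(ii)] $\sup_{y\in K_j}\|\nabla f_j(y)\,\Gamma_{\theta^{\nu_j}}(y)^{-1}-\Id\|<1/4$;
\item[(iii)] $\mu(K_j\setminus K_{j+1})\le2^{-j-1}\epsilon/3$, $\ \|f_{j+1}-f_j\|_\infty\le\rho_j/2$ and $\rho_{j+1}\le\rho_j/2$.
\end{enumerate}
The radius $\rho_j$ may be taken as small as we like once $f_j$ and $K_j$ are known. It is specified in Step 3.

Suppose that $f_j$, $K_j$ and $\rho_j$ are given. By (ii), the open set
\[
\Omega_j=\{y\in G:\|\nabla f_j(y)\|<2,\ \|\nabla f_j(y)^{-1}\|<2/\eta\}
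\]
contains $K_j$. Apply Lemma \ref{lemstep} to $K_j$ and $\Omega_j$, with $\lambda=\theta^{\nu_{j+1}-\nu_j}$ and a small $\delta$. Set $f_{j+1}=f_j\circ\phi$ and $K_{j+1}=K'$.

Outside $\Omega_j$, the map and its derivative are unchanged. Since $\phi$ maps $\Omega_j$ onto itself, on $\Omega_j$ we have $\|\nabla f_{j+1}\|\le3$ and $\|(\nabla f_{j+1})^{-1}\|\le4/\eta$. This proves (i), and it is the reason why the distortion does not accumulate. As $\delta\to0$, the difference between $\nabla f_{j+1}(y)=\nabla f_j(\phi(y))\nabla\phi(y)$ and $\nabla f_j(y)\Gamma_\lambda(y)$ tends to zero uniformly on $K'$. Also $\|f_{j+1}-f_j\|_\infty\le L\delta$. So (ii) and (iii) hold for $\delta$ small enough.

By (iii), $f_j$ converges uniformly to a map $f$ with $\|f-f_j\|_\infty\le\rho_j$ for all $j$. By (i), $f$ is $L$-bi-Lipschitz and equals the identity outside $G$. Its range is closed, and it is open by invariance of domain, so $f$ is a homeomorphism of $\R^D$. The set $K=\bigcap_jK_j$ satisfies $\mu(K^0\setminus K)\le\epsilon/3$.

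\emph{Step 3: choice of the radii.} Suppose first that $\nu_j=b$. Let $B\subset K_j$ have diameter $r$, and let $y\in B$. By (ii), $\nabla f_j(y)=(\Id+\Delta)(\Pi_{V(y)}+\eta\Pi_{V(y)^\perp})$ with $\|\Delta\|<1/4$. By Taylor's formula, if $r$ is below a threshold depending only on $f_j$ and $\eta$, then $f_j(B)$ lies within distance $2\eta r$ of a flat disc of radius $2r$ and dimension at most $\ell$. It is therefore covered by $C\eta^{-\ell}$ balls of radius $3\eta r$, where $C$ depends only on $\ell$. Applying this to the members of fine covers of $K_j$, we get
\[
\Ha^s(f_j(K_j))\le C_0\,\eta^{s-\ell}\,\Ha^s(K^0)<v_0 ,
\]
with $C_0=6^sC$, by \eqref{eta}. Hence $f_j(K_j)$ has a cover by open sets of diameter at most $1/j$ whose sum, in the definition of $\Ha^s$, is less than $v_0$. We take $\rho_j$ so small that these sets also cover the closed $\rho_j$-neighbourhood of the compact set $f_j(K_j)$. They then cover $f(K)$. As this occurs for infinitely many $j$,
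\begin{equation}\label{small}
\Ha^s(f(K))\le v_0 .
\end{equation}

Suppose next that $\nu_j=0$ and $j\ge1$. By (ii), $f_j$ is $2$-bi-Lipschitz near each point of $K_j$. By \eqref{factor}, every realization of $f_j+\zeta$ changes the density on $K_j\cup K^1\cup K^2\cup K^3$ by a factor between $4^{-s}$ and $4^s$. By \eqref{gap}, it has order $(0,1,2,3)$. The hypothesis and Fatou's lemma give $\limsup_n\bar T_n(f_j)\le t$. Choose $n_j\ge j$ with $\bar T_{n_j}(f_j)<t+1/j$. Then take $\rho_j$ so small that this inequality holds for all maps within distance $\rho_j$ of $f_j$. It then holds for $f$, and so
\begin{equation}\label{blind}
\liminf_n\bar T_n(f)\le t .
\end{equation}
For the remaining $j$, any $\rho_j$ allowed by (iii) will do.

\emph{Step 4: conclusion.} Let $g$ be any realization of $f+\zeta$. On $K^1\cup K^2\cup K^3$ it changes the density by a factor between $2^{-s}$ and $2^s$. By \eqref{small} and \eqref{factor},
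\[
\mu\{z\in K:p_g(z)\le\bar p\}\le\bar p\,\Ha^s(g(K))\le\bar p\,2^sv_0=\epsilon/3 .
\]
By \eqref{gap} and the definition of $\bar p$, the map $g$ has order $(1,2,3,0)$. Fatou's lemma and \eqref{blind} give $\E\liminf_nT_n(f+\zeta)\le t$. Hence some realization satisfies $\liminf_nT_n(g)\le t$.
\end{proof}

\subsection{Proofs of Theorems \ref{thmain} and \ref{thsize}}

In the two lower bounds we fix $P_X$ and let $Y_i=g(Z_i)$, where $g$ is a bi-Lipschitz homeomorphism. The resulting law belongs to $\mathcal P(\mu)$. Let $\mathrm{Cov}_n$ be the event $\{Y_{n+1}\in\bC_n(X_{n+1})\}$. After integrating out the covariates and the randomization, the probability of any event determined by $Z_{n+1}$ and $\mathrm{Cov}_n$ has the form $T_n(g)$ of Proposition \ref{propkey}. Since $\mu$ has no atoms, the masses $m_i=\mu(E_i)$ can be prescribed freely, subject to $m_0\le u(\mu)$ and $\sum_im_i=1$.

\begin{proof}[Proof of Theorem \ref{thmain}, lower bound]
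Let $m=\min\{\alpha,u(\mu)\}$, which we may assume to be positive, and let $e=\sup_g\limsup_n\Err_n$. Take $0<\epsilon<m/3$, $\Lambda=1$, and
\[
m_0=m-\epsilon,\quad m_1=\alpha-m+2\epsilon,\quad m_2=m-3\epsilon,\quad m_3=1-\alpha-m+2\epsilon .
\]
Put
\[
T_n(g)=\Prob(Z_{n+1}\in E_0,\ \mathrm{Cov}_n)+\Prob(Z_{n+1}\in E_2,\ \mathrm{Cov}_n^c).
\]
In what follows $z$ lies outside the exceptional set of $g$.

Let $g$ have order $(0,1,2,3)$. If $z\in E_0$, then $r^+(g(z))\le m_0+\epsilon\le\alpha$, so $g(z)\in\bO$. If $z\in E_2$, then $r^-(g(z))>m_0+m_1-\epsilon=\alpha$, so $g(z)\in\bI$. Hence $T_n(g)\le\Err_n+\epsilon$, and $\limsup_nT_n(g)\le e+\epsilon$.

Let $g$ have order $(1,2,3,0)$. If $z\in E_2$, then $r^+(g(z))\le m_1+m_2+\epsilon=\alpha$, so $g(z)\in\bO$. If $z\in E_0$, then $r^-(g(z))>1-m_0-\epsilon\ge\alpha$, so $g(z)\in\bI$. Hence $m_0+m_2-T_n(g)\le\Err_n+\epsilon$, and $\liminf_nT_n(g)\ge2m-5\epsilon-e$.

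Proposition \ref{propkey} gives $2m-5\epsilon-e\le e+\epsilon$. Letting $\epsilon\to0$, we obtain $e\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}, upper bound]
Write $u=u(\mu)$. If $u\ge\alpha$, take $\bC_n(x)=\R^D$ and use \eqref{masses}. Suppose that $u<\alpha$. Let $U_P=\{(x,F(x,z)):z\in U\}$, and let $P^U$ be the restriction of $P$ to $U_P$. We first use half of the sample to estimate $U_P$.

For an integer $L\ge1$, consider the pairs $(P_X,F)$ for which $F$ is $L$-Lipschitz, $c\ge1/L$ and $\|F(0,0)\|\le L$. They form a compact set under weak convergence of $P_X$ and locally uniform convergence of $F$. Let $\mathcal P_L$ be the corresponding set of laws. Both $P$ and $P^U$ depend continuously on the pair, in the bounded Lipschitz distance $\beta$. Moreover $P$ determines $P^U$, because a law determines its unrectifiable part. So the map $P\mapsto P^U$ has a compact graph over $\mathcal P_L$, and it is uniformly continuous there.

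Let $\hat P_L$ be the first element of a fixed dense sequence in $\mathcal P_L$ whose distance to the empirical measure is within $1/n$ of the minimum. Since $\mathcal P_L$ is tight, empirical measures converge in $\beta$ uniformly over it. Therefore, for each $L$,
\[
\epsilon_{n,L}:=\sup_{P\in\mathcal P_L}\E\big(\beta(\hat P_L,P)+\beta(\hat P_L^U,P^U)\big)\to0 .
\]
Choose $L_n\to\infty$ so slowly that $\epsilon_{n,L_n}L_n^{d+D+1}\to0$. With $\varphi_n(a)=(1-L_n\|a\|)_+$ for $a\in\R^{d+D}$, define
\[
\hat U=\{2\,\varphi_n*\hat P^U_{L_n}>\varphi_n*\hat P_{L_n}\}.
\]
A fixed $P\in\mathcal P(\mu)$ belongs to $\mathcal P_{L_n}$ for $n$ large. The two convolutions are then uniformly within $o_P(L_n^{-d-D})$ of $\varphi_n*P^U$ and $\varphi_n*P$. By the Besicovitch differentiation theorem, $P$-almost everywhere we have $\liminf_nL_n^{d+D}\varphi_n*P>0$, and $(\varphi_n*P^U)/(\varphi_n*P)$ tends to the indicator of $U_P$. Hence $\E\,P(\hat U\triangle U_P)\to0$.

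Now apply \eqref{estimator} to the other half of the sample, at level $\alpha-u$, replacing $\sigma_i$ by $+\infty$ whenever $(X_i,Y_i)\in\hat U$. Given the first half, the scores remain exchangeable, so this procedure is locally valid.

We return to the index sets $I,O,U,R,W$ of the proof of Theorem \ref{thkernel}, where now $|W|=\lfloor(\alpha-u)N\rfloor$. The set of indices with infinite score differs from $U$ by a proportion $o_P(1)$. As $\alpha-u<1-u$, it misses $W$ with probability tending to one. Thus $[U\cap W]=o_P(1)$ and $[R\cap W]=\alpha-u+o_P(1)$. Only $o_P(N)$ scores in $R$ have been altered, so Lemma \ref{lempairs}(b) and \eqref{aa} still hold. Using $[R\setminus I]\ge\alpha-u-o_P(1)$ and $[R\cap O]\le\alpha-[U\cap O]+o_P(1)$, we obtain
\[
a=o_P(1),\qquad a'\le u-[U\cap O]+o_P(1).
\]
The indices in $U$ contribute at most $[U\cap O]+o_P(1)$ to \eqref{errcount}. The total is at most $u+o_P(1)$, as required.
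\end{proof}

Corollary \ref{cor} follows from the lower bound and Theorem \ref{thkernel}.

\begin{proof}[Proof of Theorem \ref{thsize}]
Suppose that the supremum is at most $C$, where $1\le C<\infty$. Take $\epsilon=\min\{\alpha,u(\mu)\}/8$, $\Lambda=C/\epsilon$, and
\[
m_0=m_2=6\epsilon,\qquad m_1=\alpha-7\epsilon,\qquad m_3=1-\alpha-5\epsilon .
\]
Let $g$ have either of the two orders in Proposition \ref{propkey}. Let $E$ be the union of the first two pieces in that order, so that $\mu(E)=\alpha-\epsilon$. The non-exceptional points outside $E$ have mass greater than $1-\alpha$. If $p_*$ is the infimum of $p_g$ over them, the oracle volume satisfies $v\le1/p_*$. At the non-exceptional points of $E$ we then have $p_g\le p_*/\Lambda\le1/(\Lambda v)$. Writing $S$ for the carrier of $g_\#\mu$, it follows that
\begin{equation}\label{lowpieces}
\limsup_n\Prob(Z_{n+1}\in E,\ \mathrm{Cov}_n)\le\epsilon+\limsup_n\frac{\E\,\Ha^s(\bC_n(X_{n+1})\cap S)}{\Lambda v}\le2\epsilon .
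\end{equation}
Put $T_n(g)=\Prob(Z_{n+1}\in E_0,\ \mathrm{Cov}_n)$. For the order $(0,1,2,3)$, inequality \eqref{lowpieces} gives $\limsup_nT_n(g)\le2\epsilon$. For the order $(1,2,3,0)$, it combines with the coverage assumption to give
\[
\liminf_nT_n(g)\ge1-\alpha-m_3-2\epsilon=3\epsilon .
\]
This contradicts Proposition \ref{propkey}.
\end{proof}

\subsection{Proof of Theorem \ref{thmove}}

The whole plane has error $\alpha$, so only the lower bound needs a proof. The density $\varrho$ of $W$ lies between $20/21$ and $22/21$. The density of $Q_x$ with respect to length equals $\varrho$ on the part $B=3$ and $2\alpha\varrho/3$ on the part $B=2$. On the part $B=1$ it equals $\alpha\varrho/2$ if $\delta>0$, and $\alpha\varrho$ if $\delta=0$. So the oracle omits exactly the part $B=1$ if $\delta>0$, and exactly the part $B=2$ if $\delta=0$.

Fix a procedure, let $e=\sup_{g,\delta}\limsup_n\Err_n$, and put
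\[
T_n(g,\delta)=\Prob(B_{n+1}=1,\ \mathrm{Cov}_n)+\Prob(B_{n+1}=2,\ \mathrm{Cov}_n^c),
\]
computed under $P_{g,\delta}$. Then $T_n\le\Err_n$ if $\delta>0$, and $2\alpha-T_n\le\Err_n$ if $\delta=0$. Take $\zeta:\R\to\R$ from Lemma \ref{lemsmooth}, and let $\bar T_n(g,\delta)=\E\,T_n(g+\zeta,\delta)$. That lemma, applied with the covariates in place of the $Z_i$, shows that $\bar T_n(\cdot,0)$ is continuous under uniform convergence. By Fatou's lemma, for every continuous $g$ and every $\delta>0$,
\begin{equation}\label{twosides}
\limsup_n\bar T_n(g,\delta)\le e,\qquad\liminf_n\bar T_n(g,0)\ge2\alpha-e .
\end{equation}

Start with $g_1=0$ and $\rho_1=1$. Given $g_j$ and $\rho_j$, put $\delta=\rho_j/2$ and choose $n_j\ge j$ with $\bar T_{n_j}(g_j,\delta)<e+1/j$. Let $\chi_M:[0,1]\to[-1,1]$ be a random continuous function that equals independent uniform signs on the intervals $[i/M,(i+1)/M-M^{-2}]$, $0\le i<M$. With probability tending to one as $M\to\infty$, the $n_j+1$ covariates fall in distinct intervals of this list. Given such covariates, the values of $\chi_M$ at them are independent uniform signs. Therefore
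\[
\E\,\bar T_{n_j}(g_j+\delta\chi_M,0)\to\bar T_{n_j}(g_j,\delta)\qquad\text{as }M\to\infty .
\]
For $M$ large, some realization $g_{j+1}=g_j+\delta\chi_M$ thus satisfies $\bar T_{n_j}(g_{j+1},0)<e+1/j$. Choose $\rho_{j+1}\le\rho_j/2$ so that this inequality holds for all functions within distance $\rho_{j+1}$ of $g_{j+1}$.

The $g_j$ converge uniformly to a continuous function $g$, and $\|g-g_j\|_\infty\le\rho_j$ for every $j$. Hence $\liminf_n\bar T_n(g,0)\le e$. By \eqref{twosides}, $2\alpha-e\le e$, that is, $e\ge\alpha$. \qed

\end{document}
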